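# The Price of Data Order: Optimal Scaling Laws for Learning from Real and Synthetic Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Zou (2026) showed that SGD in high-dimensional linear regression benefits from seeing synthetic data before real data. We ask whether a better algorithm could make the order irrelevant. In the Gaussian power-law version of their model, we determine the optimal risk over **all** one-pass learners with $S$ bits of state, for **every** order of the two sources, up to polylogarithmic factors. Synthetic-first is an optimal order. At low noise, reversing it worsens the scaling exponent for every learner: at the minimal model size, a target that needs $N_*$ real samples after the synthetic data needs $N_*^{\min\{a,b/a\}}$ before it. Here $a$ and $b>a$ are the decay exponents of the signal and of the teacher's error. Removing this penalty takes a state about as large as the real dataset. At constant noise, order does not affect the optimal exponent. We also give an instance where plain two-stage SGD has risk $O(\epsilon)$, while every real-first learner with subquadratic memory has risk $\Omega(1/\log(1/\epsilon))$.

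## 1 Introduction

Real data are scarce, while a teacher model can label fresh inputs almost without limit. Dohmatob et al. (2024) showed that pooling the two sources leaves an error floor, which they called strong model collapse. Li and Zou (2026) found the same floor for one-pass SGD on a shuffled mixture. They proved that it disappears when all synthetic samples come first, and concluded that order can matter as much as the data.

That conclusion concerns one algorithm. A learner that stores all its samples can reorder them, and a much smaller replay buffer or curvature estimate might conceivably do as well. The distinction matters because the order is often imposed. A model is trained on real data, a better teacher appears later, and one must either continue from a checkpoint or return to the real data.

> **Q:** *Can a better training algorithm make the order of real and synthetic data irrelevant?*

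We answer this for learners restricted only by the size of their state. The state includes weights, optimizer statistics, stored examples and auxiliary models. Our contributions are the following.

- In Sections 4.1 and 4.2, we prove lower and upper bounds for arbitrary orders and general spectra. Signal that is unlearned when a real sample arrives acts as noise on that sample. Cancelling $d$ such coordinates later, in order to correct $k$ others, costs about $kd$ bits.
- In Section 4.3, we show that the bounds match under power laws. One formula gives the optimal scaling law of every curriculum and determines when order changes the exponent.
- In Section 4.4, we separate plain two-stage SGD from all subquadratic-memory learners that see the real data first.

**Notations.** The symbols $\lesssim,\gtrsim$ hide constants, which may depend on $a,b$ in the power-law results. We write $\approx$ for equality up to constants and a fixed power of $\log T$, where $T$ is the total sample size. Logarithms are natural, $I$ is mutual information and $h$ is differential entropy.

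## 2 Related Work

**Synthetic data and data schedules.** Jain et al. (2024) and Dohmatob et al. (2024) study weighted batch estimators, for which order plays no role. Li and Zou (2026) analyze two orders for SGD, building on Lin et al. (2024), and their two-stage scaling law is an upper bound. Zhu et al. (2026) and Wen et al. (2026) optimize data schedules within continuous-time models of SGD. These results do not constrain other learners.

**Memory in continual learning.** Chen et al. (2022) prove worst-case memory lower bounds for continual PAC learning. Li, Wu and Braverman (2025) analyze the memory–risk trade-off of quadratic regularizers in two-task regression. See also *Information Required to Preserve Past Learning* (2027). Our problem has a single target, and the question is how much a later source increases the value of an earlier one. Its real-first case is a form of coding with side information at the decoder (Wyner and Ziv, 1976).

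**Memory-bounded regression.** Single-source lower bounds are due to Steinhardt and Duchi (2015), Sharan et al. (2019) and Dagan et al. (2019). Wan and Fang (2026) treat a class of preconditioned methods under power laws. OpenAI (2026a) proves that noiseless regression with $O(d^2)$ bits needs $\Omega(d\log(1/\epsilon))$ samples.

The closest technique is that of OpenAI (2026b), which uses posterior replicas to bound conditional information, with an additive term of order $d$. Our Lemma 6 uses posterior replicas as well. Here the additive term must be a small multiple of $k$, even when $k\ll d$. We obtain this by applying replicas to a faint component of the signal that the rest of the signal masks. To our knowledge, the optimal risk as a function of data order has not been determined before.

## 3 Preliminaries

**Problem setup.** As in Li and Zou (2026), the two sources share their covariates and have different regression vectors $\mathbf w_1^*$ (real) and $\mathbf w_2^*$ (synthetic). Let $\mathbf x\sim N(0,\mathbf H)$, where $\mathbf H$ has eigenpairs $(\lambda_i,\mathbf v_i)$. We use the coordinates
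$$x_i=\lambda_i^{-1/2}\langle \mathbf v_i,\mathbf x\rangle,\qquad \theta_i=\lambda_i^{1/2}\langle \mathbf v_i,\mathbf w_1^*\rangle,\qquad \delta_i=\lambda_i^{1/2}\langle \mathbf v_i,\mathbf w_2^*-\mathbf w_1^*\rangle .$$
The $x_i$ are independent standard Gaussians, and the teacher is $u=\theta+\delta$. The excess risk of $\hat\theta$ on real data is $\frac12\|\hat\theta-\theta\|^2$.

**Assumption 1 (Gaussian two-source model).** The variables $\theta_i\sim N(0,s_i)$ and $\delta_i\sim N(0,r_i)$ are independent, with $(s_i)$ and $(r_i)$ nonincreasing and summable. Real labels are $\langle x,\theta\rangle+\xi$ and synthetic labels are $\langle x,u\rangle+\xi$. Each sample has a fresh covariate and fresh noise $\xi\sim N(0,\sigma^2)$, where $\sigma\ge0$.

**Training protocol.** There are $N\ge1$ real and $M$ synthetic samples, with $T=M+N\ge3$. A *curriculum* $\mathcal C$ specifies the positions of the real samples. We list them backwards:
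$$t_1>t_2>\dots>t_N .$$
Thus $t_n$ is the position of the $n$-th last real sample. Two-stage training has $t_n=T-n+1$, and real-first training has $t_n=N-n+1$.

**Learners.** An *$S$-bit learner* keeps a state $m_t\in\{0,1\}^S$, updates it by $m_t=f_t(m_{t-1},x_t,y_t)$, and outputs a function $\hat\theta$ of $m_T$. These maps are arbitrary measurable functions. They may depend on $\mathcal C,\mathbf H,(s_i),(r_i),\sigma$ and a free random seed. The optimal risk is
$$\mathcal R(\mathcal C,S)=\inf_{S\text{-bit learners}}\mathbb E\|\hat\theta-\theta\|^2 .$$

**Additional notations.** For real $j\ge 0$, let $\bar s(j)=\sum_{i>j}s_i$ and $\bar r(j)=\sum_{i>j}r_i$.

## 4 Main Results

### 4.1 A lower bound for every learner

**Theorem 1 (Lower bound).** *Suppose Assumption 1 holds. Let $k\ge1$ be an integer, and let $0=T_0<T_1<\dots<T_L\le T$ be times such that at most $k$ real samples come after $T_L$. Let $n_\ell$ be the number of real samples in $(T_{\ell-1},T_\ell]$. Choose integers $d_\ell\ge16L^4(T_\ell+k+S/k)$ with $s_{3d_\ell}>0$, and set*
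$$J=\sum_{\ell=1}^L\frac{n_\ell}{\sigma^2+d_\ell\, s_{3d_\ell}/(4L^2)} .$$
*Then, with an absolute constant,*
$$\mathcal R(\mathcal C,S)\gtrsim k\,\min\{s_{2k},\,r_{2k},\,1/J\}.$$
*This holds even if the state is limited only at times $T_1,\dots,T_L$, and the learner is given $u$ exactly after time $T_L$.*

The proof is in Appendix B.

**Interpretation.** The quantity $d_\ell s_{3d_\ell}$ is signal energy lying beyond what $T_\ell$ samples can resolve. A learner that kept its real samples could subtract this signal once the teacher revealed it. An $S$-bit learner can do so for only about $S/k$ coordinates, and the rest remains as label noise.

### 4.2 An upper bound by deferred SGD

**Theorem 2 (Upper bound).** *Suppose Assumption 1 holds with $r_i\le s_i$ and $\sigma\le1$. For each $c\ge1$ there is $C$ such that the following holds with $\Lambda=C\log T$. For all integers $n\le N$ and $1\le k\le\min\{n,S\}/\Lambda$,*
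$$\mathcal R(\mathcal C,S)\lesssim T^{-c}+\mathsf{Base}+\bar r(k)+\frac{\Lambda k}{n}\Big[\sigma^2+\bar s\Big(\frac{t_n+S/k}{\Lambda}\Big)\Big],$$
*where*
$$\mathsf{Base}=\min_{j\in\mathbb Z,\ 0\le j\le\min\{S,T\}/\Lambda}\Big\{\bar s(j)+\frac{\Lambda\sigma^2j}{T}\Big\}.$$
*The hidden constant depends only on $c$ and $\sum_i s_i$.*

The proof is in Appendix C.

**Interpretation.** The learner estimates the first $k$ coordinates from the last $n$ real samples and takes the others from the teacher. If those real samples arrive late, it subtracts its current estimate of the tail from their labels. If they arrive early, it stores the linear dependence of its SGD iterate on about $S/k$ tail coordinates and substitutes their values at the end.

### 4.3 Scaling laws for every curriculum

**Assumption 2 (Power laws).** $s_i=i^{-a}$ and $r_i=i^{-b}$ with $1<a<b$, and $0\le\sigma\le1$.

These are the power laws of Li and Zou (2026), in their high-quality regime $b>a$. The noise range covers their constant-noise case, as well as noiseless targets as in Paquette et al. (2024). Proofs for this subsection are in Appendix D.

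**Theorem 3 (Optimal scaling law).** *Under Assumptions 1 and 2, for every curriculum and every $S\ge1$,*
$$\mathcal R(\mathcal C,S)\approx\underbrace{S^{1-a}}_{\mathsf{Size}}+\underbrace{T^{1-a}+\Big(\frac{\sigma^2}{T}\Big)^{1-\frac1a}}_{\mathsf{TotalData}}+\underbrace{\min_{1\le k\le n\le N}\Big\{k^{1-b}+\frac kn\Big[\sigma^2+\Big(t_n+\frac Sk\Big)^{1-a}\Big]\Big\}}_{\mathsf{TeacherCorrection}} .$$

The order enters only through $t_n$, so moving real data later never increases this rate. To state the extreme cases, define
$$R_0=S^{1-a}+T^{1-a}+N^{1-b}+(\sigma^2/T)^{1-1/a}+(\sigma^2/N)^{1-1/b},$$
$$\Pi=\min\Big\{N^{-\frac{a(b-1)}b},\ (NS^{a-1})^{-\frac{b-1}{a+b-1}}\Big\}.$$

**Corollary 4 (Best and worst orders).** *Under Assumptions 1 and 2:*

1. *Every curriculum has $\mathcal R\gtrsim R_0$. Two-stage training has $\mathcal R\approx R_0$. So does a uniformly shuffled curriculum, with probability at least $1-e^{-N/2}$.*
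2. *Real-first training has $\mathcal R\approx R_0+\Pi$. The lower bound has no logarithmic loss.*

**Interpretation.** We ignore logarithms in the following consequences.

*When order matters.* The best and worst orders differ exactly when $\Pi\gg R_0$. This requires $\sigma^2\ll N^{1-a}$ and $M\gg N$. In other words, labels must be cleaner than the signal that the real data leave unlearned, and synthetic data must be plentiful.

*The cost in real data.* Take $\sigma=0$, a target risk $\epsilon$, and enough synthetic data. Any order needs $S\gtrsim\epsilon^{-1/(a-1)}$, so write $S=K\epsilon^{-1/(a-1)}$ with $K\ge1$. Two-stage training needs $N_*=\epsilon^{-1/(b-1)}$ real samples. Solving $\Pi\le\epsilon$ shows that real-first training needs
$$N=\max\Big\{N_*,\ \min\big\{N_*^{\,b/a},\ N_*^{\,a}K^{1-a}\big\}\Big\}.$$
At $K=1$ this is $N_*^{\min\{a,b/a\}}$. For $(a,b)=(2,4)$, reversing the order squares the amount of real data required. The penalty disappears only at $K=N_*$, which is one model-sized vector per real sample.

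*Generated data cannot replace the real data.* The bound $\mathcal R\gtrsim\Pi$ restricts only the state at time $N$. It therefore covers any $S$-bit generator or distilled dataset built from the real samples, with unlimited computation and unlimited later sampling.

### 4.4 A separation using plain SGD

Let $k$ be even and $d\ge k$. Take
$$\mathbf H=\mathrm{diag}(I_k/k,\ I_d/d),\qquad \mathbf w_1^*\sim N(0,I_{k+d}),\qquad \sigma=0 .$$
Let $\mathbf w_2^*-\mathbf w_1^*$ be independent standard Gaussian on the first $k$ coordinates and zero elsewhere.

**Proposition 5 (Two-block model).** *Suppose $N\ge k$ and $M\ge4d\log(d/k)$.*

1. *Two-stage SGD, started at zero with constant stepsize $1/4$, has expected excess risk $O(e^{-N/(4k)}+k/d)$.*
2. *If $d\ge100(N+S/k)$, every real-first $S$-bit learner has expected excess risk $\Omega(k/N)$.*

The proof is in Appendix E. Fix a small $\epsilon=k/d$, take $N=\lceil4k\log(1/\epsilon)\rceil$ and $M=\lceil4d\log(1/\epsilon)\rceil$, and let $d\to\infty$. The synthetic proportion tends to a constant in $(0,1)$. Two-stage SGD has risk $O(\epsilon)$, while every real-first learner with $o(d^2)$ bits has risk $\Omega(1/\log(1/\epsilon))$.

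## 5 Conclusion

For a learner with bounded state, the value of a real sample depends on how much has been learned when it arrives. Synthetic pretraining removes unlearned signal that would otherwise act as noise on the real labels. Theorem 3 quantifies this effect for every order and shows how much memory is needed to obtain it afterwards.

**Limitations.** The results assume Gaussian covariates and priors and a common noise level, and Theorem 3 is tight only up to polylogarithmic factors. The upper bound uses $\mathbf H$ and the source of each sample. In particular, the optimality of shuffling does not contradict the floor of Li and Zou (2026), whose mixed SGD treats the two sources alike. We report no experiments.

## Appendix A. Technical Preliminaries

We use three standard facts.

**(F1)** Let $\eta\in\mathbb R^k$ be Gaussian with covariance at least $\rho I$ and independent of $Z$. By the maximum-entropy property of the Gaussian, every $\hat\eta$ satisfies
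$$\mathbb E\|\hat\eta-\eta\|^2\ge k\rho\exp\big(-2I(\eta;\hat\eta\mid Z)/k\big).$$

**(F2)** $I(A;B\mid C)\le\mathbb E\,\mathrm{KL}(P_{B\mid A,C}\,\|\,Q_{B\mid C})$ for every kernel $Q$.

**(F3)** A standard Gaussian $t\times d$ matrix $\Gamma$ with $d\ge16t$ satisfies $\mathbb E\|\Gamma\|^2\lesssim d$ and $\mathbb E\,\sigma_{\min}(\Gamma)^{-2}\lesssim1/d$. This follows by integrating the tail bounds in Halko et al. (2011, Section 10).

The next lemma limits what a summary of a matrix reveals about its product with an uncertain vector.

**Lemma 6 (Replica bound).** *Let $G\in\mathbb R^{q\times d}$ and $\omega\in\mathbb R^d$ be independent and standard Gaussian. Let $Y$ be such that, given $(G,Y)$, the vector $\omega$ is Gaussian with covariance at least $(1+\kappa)^{-1}I$, where $\kappa=\kappa(G,Y)\ge0$. For an integer $1\le p\le d-2$, put*
$$\Delta=I(G;Y)/p+I(G;\omega\mid Y).$$
*Then*
$$I(G\omega;Y\mid\omega)\le\Delta+\sqrt{q\Delta}+\frac q2\Big(\mathbb E\log(1+\kappa)+\log\frac d{d-p-1}\Big).$$

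*Proof.* Assume the right side is finite. Given $(G,Y)$, draw $\omega_1,\dots,\omega_p$ independently from the conditional law of $\omega$, and let $W=[\omega_1,\dots,\omega_p]$. Conditional independence gives
$$I(G;W,Y)\le I(G;Y)+\sum_jI(G;\omega_j\mid Y)=p\Delta .$$

Write $W=OR$, where $O$ has orthonormal columns and $R$ is triangular. Let $D$ be the expected divergence of the law of $GO$ given $(W,Y)$ from the standard Gaussian. By data processing, $D\le p\Delta$. With $\chi=\mathbb E\|GO\|_F^2/(qp)$,
$$h(GO\mid W,Y)=\frac{qp}2\log(2\pi e)-\frac{qp}2(1-\chi)-D .$$
The left side is at most $\frac{qp}2\log(2\pi e\chi)$. Hence
$$D\ge\frac{qp}2(\chi-1-\log\chi)\ge\frac{qp}4(1-\chi)_+^2,$$
and therefore
$$h(GO\mid W,Y)\ge p\Big[\frac q2\log(2\pi e)-\sqrt{q\Delta}-\Delta\Big]. \tag{1}$$

The entry $|R_{jj}|$ is the distance from $\omega_j$ to the span of the earlier replicas. Given these replicas and $(G,Y)$, its square stochastically dominates $(1+\kappa)^{-1}\chi^2_{d-j+1}$, because a noncentral chi-square dominates the central one. Also $\mathbb E\log\chi_n^2\ge-\log\mathbb E(1/\chi_n^2)=\log(n-2)$. Thus
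$$\mathbb E\log R_{jj}^2\ge\log(d-p-1)-\mathbb E\log(1+\kappa). \tag{2}$$

Each $(G,Y,\omega_j)$ has the law of $(G,Y,\omega)$. Subadditivity and a change of variables give
$$p\,h(G\omega\mid\omega,Y)\ge h(GW\mid W,Y)=h(GO\mid W,Y)+\frac q2\sum_j\mathbb E\log R_{jj}^2 .$$
Insert (1) and (2), divide by $p$, and subtract from $h(G\omega\mid\omega)\le\frac q2\log(2\pi ed)$. ∎

## Appendix B. Lower Bound Analysis

### B.1 Isolating $k$ directions

By fixing the seed, we may assume that the learner is deterministic. Put
$$\varepsilon=1/(4L^2),\qquad \rho=\min\{s_{2k}/2,\ r_{2k}/2,\ 1/J\},$$
and assume $\rho>0$.

Condition throughout on the covariates after time $T_L$. They are independent of the parameters and of the earlier samples. At most $k$ of them belong to real samples. So there is a matrix $U$ with $k$ orthonormal columns, supported on the first $2k$ coordinates, that is orthogonal to all these real covariates.

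Given $u$, the coordinates of $\theta$ are independent Gaussians with variances $s_ir_i/(s_i+r_i)$. For $i\le2k$ these variances are at least $\rho$. We can therefore realize
$$\theta=\bar\theta+U\eta,\qquad\eta\sim N(0,\rho I_k)\ \text{ independent of }\ Z:=(\bar\theta,u).$$

### B.2 The information in one block

**Lemma 7.** *For each $\ell$, with an absolute constant $C$,*
$$I(\eta;m_{T_\ell}\mid m_{T_{\ell-1}},Z)\le\frac{2n_\ell k\rho}{\sigma^2+\varepsilon d_\ell s_{3d_\ell}}+\frac{Ck}L .$$

*Proof.* Write $t=T_\ell$, $n=n_\ell$, $d=d_\ell$, $m=m_{T_\ell}$ and $m^-=m_{T_{\ell-1}}$. Note that $d\ge\varepsilon^{-2}(t+k+S/k)$. If $n=0$ the information is zero, so assume $n\ge1$.

**Step 1: a faint component.** Let $B=\{d+1,\dots,2d\}$, $B'=\{2d+1,\dots,3d\}$ and $\alpha=\varepsilon s_{3d}$. Split
$$\theta_B=\theta'+\sqrt\alpha\,\omega,$$
where $\theta'$ and $\omega\sim N(0,I_d)$ are independent Gaussians. We generate this pair from its conditional law given $\theta_B$, using auxiliary randomness. Since $d\ge2k$, the vector $\theta_B=\bar\theta_B$ is a function of $Z$.

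**Step 2: a rotation of the real samples.** Let $X$ and $y$ collect the first $t$ samples, and put $\tilde y=y-X_B\theta'$. Let $\mathsf R$ index the real rows of the current block.

The matrix $X_{\mathsf R}U$ has rank $q=\min\{n,k\}$ almost surely. As a function of it, choose an orthogonal matrix $[Q,Q_\perp]$ such that $Q$ spans its column space. Define
$$G=Q^\top X_{\mathsf R,B},\qquad z=Q^\top\tilde y_{\mathsf R},\qquad V=G\omega .$$
Collect the remaining data in
$$X^\circ=(X_{B^c},\ X_{\mathsf R^c,B},\ Q_\perp^\top X_{\mathsf R,B}),\qquad y^\circ=(\tilde y_{\mathsf R^c},\ Q_\perp^\top\tilde y_{\mathsf R}),\qquad\mathcal F=(X^\circ,y^\circ,\theta').$$

By rotation invariance, $G$ is standard Gaussian and is independent of $\mathcal F$, $\omega$, $Z$, $\eta$ and the label noises jointly. Moreover,
$$z=Q^\top X_{\mathsf R,B^c}\bar\theta_{B^c}+Q^\top X_{\mathsf R}U\eta+\sqrt\alpha\,V+Q^\top\xi_{\mathsf R}. \tag{3}$$

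Let $\mathcal A$ consist of $m^-$, $\theta'$, and the parts of $(X^\circ,y^\circ)$ from the current block. Then $\mathcal A$ is a function of $\mathcal F$, and $m$ is a function of $(\mathcal A,z,G)$.

**Step 3: direct and deferred information.** We have $Q_\perp^\top X_{\mathsf R}U=0$, and synthetic labels depend on the parameters only through $u$. So $(\mathcal A,\omega)$ is a function of $(m^-,Z)$, the auxiliary randomness, and the covariates and noises of the block. It is thus independent of $\eta$ given $(m^-,Z)$. The chain rule gives
$$I(\eta;m\mid m^-,Z)\le I(\eta;z\mid\mathcal A,\omega,Z)+I(\eta;m\mid z,\mathcal A,\omega,Z). \tag{4}$$

Given $(\mathcal A,\omega,Z,\eta)$, the last two terms of (3) sum to a centered Gaussian with covariance $(\alpha\|\omega\|^2+\sigma^2)I_q$. Apply (F2), taking the law at $\eta=0$ as the reference. Since $\mathbb E\|\omega\|^{-2}=1/(d-2)$,
$$I(\eta;z\mid\mathcal A,\omega,Z)\le\mathbb E\frac{\|X_{\mathsf R}U\eta\|^2}{2(\alpha\|\omega\|^2+\sigma^2)}\le\frac{2nk\rho}{\sigma^2+\alpha d}. \tag{5}$$

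For the second term of (4), let $\Xi=(\mathcal A,\omega,Z,\eta,Q^\top\xi_{\mathsf R})$. Given $(\Xi,V)$, the matrix $G$ is a standard Gaussian conditioned on $G\omega=V$. This law depends only on $(\omega,V)$. By (3), $z$ is a function of $(\Xi,V)$. Hence $m$ is independent of $(\eta,Z)$ given $(z,\mathcal A,\omega,V)$. With $Y=(m,z,\mathcal F)$,
$$I(\eta;m\mid z,\mathcal A,\omega,Z)\le I(\eta,Z,V;m\mid z,\mathcal A,\omega)=I(V;m\mid z,\mathcal A,\omega)\le I(G\omega;Y\mid\omega). \tag{6}$$

**Step 4: the coordinates $B'$ mask $\omega$.** The last expression in (6) no longer conditions on $Z$. Given $(X,\theta')$, we have
$$\tilde y=\sqrt\alpha\,X_B\omega+e,$$
where $e$ is a centered Gaussian independent of $\omega$. It collects the contributions of $\theta_{B^c}$, $\delta$ and the noises.

The covariance $\Sigma$ of $e$ is a function of $X^\circ$, because $\delta$ enters only the synthetic rows. Every label contains the independent contribution of $\theta_{B'}$, so $\Sigma\succeq s_{3d}X_{B'}X_{B'}^\top$. Consequently
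$$\alpha X_BX_B^\top\preceq\kappa\Sigma,\qquad\kappa:=\varepsilon\,\frac{\|X_B\|^2}{\sigma_{\min}(X_{B'})^2}.$$
By independence and (F3), $\mathbb E\kappa\lesssim\varepsilon$. This has three consequences.

(i) Knowing $(G,Y)$ is equivalent to knowing $(X,\theta',\tilde y)$. Given these, $\omega$ is Gaussian with precision
$$I+\alpha X_B^\top\Sigma^{-1}X_B\preceq(1+\kappa)I.$$

(ii) Given $(X,\theta')$, the covariance of $\tilde y$ is at most $(1+\kappa)\Sigma$. It equals $\Sigma$ when $\omega$ is also given. The pair $(z,y^\circ)$ is a rotation of $\tilde y$, and Schur complements are monotone and homogeneous. So the same comparison holds for the covariance of $z$ given $y^\circ$. Therefore
$$I(G;\omega\mid Y)\le I(\omega;G,z\mid\mathcal F)=I(\omega;z\mid G,\mathcal F)\le\frac q2\,\mathbb E\log(1+\kappa)\lesssim\varepsilon k .$$
The first inequality uses that $m$ is a function of $(G,z,\mathcal F)$. The equality uses that $G$ is independent of $(\omega,\mathcal F)$.

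(iii) By (F2) with reference $N(0,\Sigma)$,
$$I(G;z\mid\mathcal F)\le I(G,\omega;\tilde y\mid X^\circ,\theta')\le\frac\alpha2\,\mathbb E\,\mathrm{tr}(\Sigma^{-1}X_BX_B^\top)\lesssim\varepsilon t .$$
Since $G$ is independent of $\mathcal F$ and $m$ has $S$ bits, $I(G;Y)\lesssim S+\varepsilon t$.

**Step 5: applying the replica bound.** Use Lemma 6 with $p=\lfloor\varepsilon d\rfloor\ge\varepsilon d/2$. By (ii), (iii) and the lower bound on $d$,
$$\Delta\lesssim\frac{S+\varepsilon t}{\varepsilon d}+\varepsilon k\lesssim\varepsilon k .$$
Also $p+1\le2\varepsilon d\le d/2$, so $\log\frac d{d-p-1}\lesssim\varepsilon$. Hence
$$I(G\omega;Y\mid\omega)\lesssim\sqrt\varepsilon\,k=\frac k{2L}.$$
Combining this with (4)–(6) proves the lemma. ∎

### B.3 Proof of Theorem 1

By the choice of $U$, all labels after $T_L$ are functions of $Z$ and fresh noise. The teacher $u$ is part of $Z$. Data processing, the chain rule and Lemma 7 give
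$$I(\eta;\hat\theta\mid Z)\le I(\eta;m_{T_L}\mid Z)\le\sum_{\ell=1}^LI(\eta;m_{T_\ell}\mid m_{T_{\ell-1}},Z)\le2k\rho J+Ck\le(2+C)k .$$
Apply (F1) to $\hat\eta=U^\top(\hat\theta-\bar\theta)$. This yields
$$\mathbb E\|\hat\theta-\theta\|^2\ge\mathbb E\|\hat\eta-\eta\|^2\gtrsim k\rho .$$
Averaging over the covariates after $T_L$ completes the proof. ∎

## Appendix C. Upper Bound Analysis

Let $\lambda=c\log T$, and take $C$ large enough that $\Lambda\ge24\lambda$. We first work with exact arithmetic.

### C.1 The SGD routine

Suppose we have $n'$ samples with regression vector $\beta$, and a width $j$ with $j+2\le n'/\lambda$. Let $v$ be an offset supported beyond coordinate $j$ and independent of these samples given the parameters. Run SGD from zero on the first $j$ coordinates, with labels $y-\langle x,v\rangle$ and stepsize $\gamma=\lambda/n'$.

For standard Gaussian $x\in\mathbb R^j$ and fixed $e$,
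$$\mathbb E\|(I-\gamma xx^\top)e\|^2=\big(1-2\gamma+\gamma^2(j+2)\big)\|e\|^2\le(1-\gamma)\|e\|^2. \tag{7}$$
The residual label noise is independent of $x_{\le j}$ and has variance $\nu=\sigma^2+\|\beta_{>j}-v\|^2$. Each step therefore adds $\gamma^2j\nu$ to the mean squared error. Summing the recursion, the output $g$ satisfies
$$\mathbb E\|g-\beta_{\le j}\|^2\le T^{-c}\,\mathbb E\|\beta\|^2+\frac{\lambda j}{n'}\big(\sigma^2+\mathbb E\|\beta_{>j}-v\|^2\big). \tag{8}$$
For $j=0$ the routine returns zero and needs no samples.

### C.2 The learner

One source has at least $T/2$ samples. Run the routine on it, with $v=0$ and the width $j$ attaining $\mathsf{Base}$. By (8), its output $f$ estimates that source's vector with error $O(T^{-c}+\mathsf{Base})$.

If the source is real, output $f$. Otherwise $f$ depends only on synthetic samples, and
$$\mathbb E\|f_{>k}-\theta_{>k}\|^2\lesssim T^{-c}+\mathsf{Base}+\bar r(k). \tag{9}$$
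In this case we output $(g,f_{>k})$. Here $g$ is the width-$k$ routine on the last $n$ real samples, with an offset $v$ chosen as follows.

**Late real data: $t_n\ge S/k$.** Put $j'=\lfloor\min\{2t_n,S\}/\Lambda\rfloor$. If $j'\ge1$, one source has at least $(t_n-1)/2\ge\lambda(j'+2)$ samples before time $t_n$. Run the width-$j'$ routine on them to obtain $f'$, and set $v=f'_{>k}$. If $j'=0$, set $v=0$. By (8),
$$\mathbb E\|\theta_{>k}-v\|^2\lesssim T^{-c}+\sigma^2+\bar r(k)+\bar s(j').$$

**Early real data: $t_n<S/k$.** Put $j'=\lfloor\min\{2S/k,T\}/\Lambda\rfloor$, and let $v$ be the restriction of $f$ to the coordinates $k<i\le j'$. By (9),
$$\mathbb E\|\theta_{>k}-v\|^2\lesssim T^{-c}+\mathsf{Base}+\bar r(k)+\bar s(j').$$
This offset is available only at the end. However, the SGD output is linear in the labels, so
$$g=g^{(0)}-\sum_{k<i\le j'}v_i\,g^{(i)},$$
where $g^{(0)}$ is the run with labels $y$ and $g^{(i)}$ is the run with labels $x_i$. The learner maintains these runs in parallel and combines them at the end.

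In both cases,
$$\bar s(j')\le\bar s\big((t_n+S/k)/\Lambda\big)+\mathsf{Base}.$$
Substituting into (8), adding (9), and using $\lambda k/n\le1$ gives the bound of Theorem 2. The learner stores at most $4S/\Lambda$ numbers.

### C.3 Finite precision

Let $c'=c+2$. After each update, round every coordinate to a multiple of $T^{-c'}$. Abort and output zero if a coordinate exceeds $T^{c'}$ in absolute value. Each number takes $O(c\log T)$ bits, so for large $C$ the numbers and an abort flag fit in $S$ bits.

First ignore aborts. A rounded run differs from the exact run with the same labels by at most $T$ rounding errors, each of norm at most $T^{1/2-c'}$. Each error is multiplied by later factors $I-\gamma xx^\top$ that are independent of it. By (7), the difference has $L^2$ norm at most $T^{3/2-c'}$.

The rounded $f$ and $f'$ are valid offsets in (8). In the early case, the error in $g^{(i)}$ for $i>k$ depends only on real covariates, so it is independent of $v$. Since $\sum_i\|v_i\|_{L^2}\lesssim\sqrt T$, the error in $g$ has $L^2$ norm $O(T^{2-c'})$.

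There are $O(T^2)$ iterates in total, and the recursion behind (8) gives each a bounded second moment. So an abort has probability $O(T^{2-2c'})$. By Cauchy–Schwarz and $\mathbb E\|\theta\|^4\lesssim1$, it adds $O(T^{1-c'})$ to the risk. All these contributions are $O(T^{-c})$, which proves Theorem 2. ∎

## Appendix D. Scaling Law Analysis

**Lemma 8.** *Under Assumptions 1 and 2, every curriculum has $\mathcal R\gtrsim R_0$.*

*Proof.* Applying (F1) to $\theta_{\le S}$ gives $\mathcal R\ge Ss_S/4$.

Next reveal $\delta$, the data and the noises. The learner then has $T$ linear observations of $\theta$, so the posterior covariance differs from the prior covariance by rank at most $T$. By Weyl's inequality its trace is at least $\bar s(T)\gtrsim T^{1-a}$.

For $\sigma>0$, reveal instead $\delta$, the data and all coordinates of $\theta$ except $\theta_i$. By Jensen's inequality, the expected posterior variance of $\theta_i$ is at least $(1/s_i+T/\sigma^2)^{-1}$. Summing over $i$ gives $\mathcal R\gtrsim(\sigma^2/T)^{1-1/a}$.

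Finally, reveal $u$ in place of $\delta$. Only the $N$ real samples remain informative, and the conditional prior variances are at least $r_i/2$. The last two arguments now give $N^{1-b}$ and $(\sigma^2/N)^{1-1/b}$. ∎

### D.1 Proof of Theorem 3

Write $\Phi$ for the $\mathsf{TeacherCorrection}$ term. In this subsection only, $\lesssim$ and $\gtrsim$ also hide powers of $\log T$.

**Upper bound.** Use Theorem 2 with $c=a$. The choice $j=\lfloor\min\{S/\Lambda,\ T/\Lambda,\ (T/\sigma^2)^{1/a}\}\rfloor$ gives
$$\mathsf{Base}\lesssim S^{1-a}+T^{1-a}+(\sigma^2/T)^{1-1/a}.$$
Let $(k,n)$ attain $\Phi$, and put $k'=\lfloor\min\{k,S\}/\Lambda\rfloor$. If $k'=0$, the claimed rate is $\gtrsim1$ and the zero estimator suffices. Otherwise apply Theorem 2 with $(k',n)$. The bound follows from
$$\bar r(k')\lesssim k^{1-b}+S^{1-a},\qquad\Lambda k'\le k,\qquad S/k'\ge S/k .$$

**Lower bound.** By Lemma 8 it remains to show $\mathcal R\gtrsim\Phi$. Define
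$$\psi(k)=\min_{k\le n\le N}\frac{\sigma^2+(t_n+S/k)^{1-a}}n,\qquad\psi(N+1)=\infty .$$
We claim that
$$\mathcal R\gtrsim k\min\{k^{-b},\psi(k)\}\qquad\text{for }1\le k\le N+1. \tag{10}$$

For $k\ge N$ this follows from Lemma 8. For $k<N$, apply Theorem 1 with
$$L=\max\{1,\lceil\log_2t_{k+1}\rceil\},\qquad T_\ell=\min\{2^\ell,t_{k+1}\}\ \ (\ell\ge1),\qquad d_\ell=\lceil16L^4(T_\ell+k+S/k)\rceil .$$
Consider a block that contains real samples, and let the earliest of them be at time $t_n$. Then $n>k$, $n\ge n_\ell$ and $T_\ell\le2t_n$. There are two cases.

- If $k\le t_n+S/k$, then $d_\ell\lesssim t_n+S/k$. The block contributes $\lesssim1/\psi(k)$ to $J$.
- Otherwise $n_\ell\le T_\ell\le2k$ and $d_\ell\lesssim k$. The block contributes $\lesssim k^a\le k^b$.

Thus $J\lesssim k^b+1/\psi(k)$, which proves (10).

Let $k$ be the smallest integer with $\psi(k)\ge k^{-b}$. By (10), $\mathcal R\gtrsim k^{1-b}$. If $k=1$, then $\Phi\le3$. If $k\ge2$, minimality gives
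$$\Phi\le(k-1)^{1-b}+(k-1)\psi(k-1)\le2(k-1)^{1-b}.$$
In both cases $\mathcal R\gtrsim\Phi$. ∎

### D.2 Proof of Corollary 4

**Part 1.** The lower bound is Lemma 8. For the upper bound, let $n=\lceil N/4\rceil$. Two-stage training has $t_n\ge T/4$. By Hoeffding's inequality for sampling without replacement, so does a uniform shuffle with probability at least $1-e^{-N/2}$. Taking $k=\lfloor\min\{n,(N/\sigma^2)^{1/b}\}\rfloor$ gives $\Phi\lesssim R_0$.

**Part 2.** Put
$$k_*=\max\big\{N^{a/b},\ (NS^{a-1})^{1/(a+b-1)}\big\},$$
so that $\Pi=k_*^{1-b}$. Up to constants, $(N+S/k)^{1-a}/N$ equals
$$\min\big\{N^{-a},\ k^{a-1}/(NS^{a-1})\big\}.$$
This minimum is at most $k^{-b}$ for $k\le k_*$, and at least $k^{-b}$ for $k\ge k_*$.

For the upper bound, take $n=\lceil N/2\rceil$, so that $t_n\ge N/2$. The choice $k=\lfloor\min\{n,(N/\sigma^2)^{1/b},k_*\}\rfloor$ gives $\Phi\lesssim R_0+\Pi$.

For the lower bound, if $k_*>N$ then $\Pi\le N^{1-b}$ and Lemma 8 suffices. Otherwise apply Theorem 1 with $L=1$, $T_1=N$, $k=\lceil k_*\rceil$ and $d_1=\lceil16(N+k+S/k)\rceil$. Then $1/J\gtrsim k^{-b}$, so $\mathcal R\gtrsim\Pi$. ∎

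## Appendix E. Two-Block Model

**Proof of Proposition 5, part 1.** Let $c_i$ be the mean squared error of the $i$-th weight, relative to the regression vector of the current source. Let
$$P=\frac1k\sum_{i\le k}c_i,\qquad Q=\frac1d\sum_{i>k}c_i .$$
For Gaussian covariates, one SGD step gives
$$c_i\leftarrow(1-2\gamma\lambda_i+2\gamma^2\lambda_i^2)\,c_i+\gamma^2\lambda_i(P+Q).$$

Take $\gamma=1/4$. Since $\lambda_i\le1$ and $\sum_i\lambda_i=2$, each step decreases $\sum_ic_i$ by at least $(P+Q)/4\ge\sum_ic_i/(4d)$. The synthetic stage therefore ends with
$$\mathbb E\|\mathbf w_M-\mathbf w_2^*\|^2\le(2k+d)e^{-M/(4d)}\le3k .$$

The real stage then starts with $\sum_ic_i\le8k$. Hence $P\le8$ initially, and $Q\le8k/d$ throughout. Summing the recursion over $i\le k$ shows that the next value of $P$ is at most
$$\Big(1-\frac1{4k}\Big)P+\frac Q{16k}.$$
After $N$ steps, $P+Q\le8e^{-N/(4k)}+10k/d$, and the excess risk is $(P+Q)/2$.

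**Proof of part 2.** Here $s_i=r_i=1/k$ for $i\le k$, and $s_i=1/d$ for $k<i\le k+d$. Apply Theorem 1 with $k/2$ in place of $k$, and with $L=1$, $T_1=N$ and $d_1=\lfloor d/3\rfloor$. The hypotheses give
$$d_1\ge16(N+k/2+2S/k),\qquad d_1s_{3d_1}\ge1/4 .$$
Thus $J\le16N$, and $\mathcal R\gtrsim k\min\{1/k,1/N\}=k/N$. ∎
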